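\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\oo}{\mathfrak{o}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\la}{\lambda}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\SN}{SN}
\DeclareMathOperator{\Cor}{Cor}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\SL}{SL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\val}{val}

\title[Gaussian universality in growing rank]{Gaussian Universality of Products Over Split Reductive Groups of Growing Rank}
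\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $G$ be a split reductive group of semisimple rank $n$ over a non-archimedean local field with residue field of order $q$. Shen proved a central limit theorem for the singular numbers of a product of $k$ i.i.d.\ bi-invariant elements of a fixed $G$. We treat independent bi-invariant factors and obtain bounds with absolute constants, so that the group and the field may vary. Under Lindeberg's condition and a non-degeneracy condition, the central limit theorem holds for ranks up to exponential in $k$. If the singular numbers of the factors are prescribed, no relation between $n$ and $k$ is needed: every linear statistic bounded by one on the simple coroots lies, before rescaling, within Wasserstein distance $O(1+\log_q nk)$ of a Gaussian, and this order is attained. For regular singular numbers and $k\ge2$ we also find the order of the variance. Finally, we show that the difference between singular numbers and corners is almost surely eventually constant, and we deduce a conjecture of Shen.
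\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Asymptotic results}\label{sub:asym}

A product of random matrices has two size parameters: the number of factors and the dimension. Over a non-archimedean field, its basic observables are the singular numbers, which come from the Cartan decomposition.

Van Peski \cite{VP1} proved that these have Gaussian fluctuations for long products of truncated Haar matrices. Shen treated general i.i.d.\ bi-invariant factors with a second moment, first in types $A$ and $C$ \cite{Sh1} and then for every root system \cite[Theorem 1.3]{Sh2}. The method of \cite{Sh2} compares the singular numbers with the corners, which come from the Iwasawa decomposition and perform an ordinary random walk. The group is fixed, and the estimates depend on it. Here we make Gaussian universality uniform in the group. We also show that a large rank can take the place of a large number of factors. The following notation is used throughout.

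\begin{enumerate}
\item (Group) $F$ is a non-archimedean local field with ring of integers $\oo$, uniformizer $\pi$ and residue field of order $q$, and $t=1/q$. The group $G=G(F)$ is split, connected and reductive, of semisimple rank $n\ge1$, and $K=G(\oo)$. We fix a split maximal torus $T$ and opposite Borel subgroups $B=TN$ and $B^-=TN^-$, all defined over $\oo$. For a cocharacter $\la$ of $T$ put $\pi_\la=\la(\pi)$.

\item (Roots) $\Pi^+$ is the set of positive roots, $\alpha_1,\dots,\alpha_n$ are the simple roots, $\rho$ is the Weyl vector and $W$ is the Weyl group. Elements of the coroot lattice are written $\beta=\sum_i\beta_i\alpha_i^\vee$, and $\beta\ge0$ means that all $\beta_i\ge0$. A dominant $\mu$ is \emph{regular} if $\ip{\mu}{\alpha_i}>0$ for all $i$.

\item (Products) The \emph{singular numbers} $\SN(A)$ are the dominant $\la$ with $A\in K\pi_\la K$. The \emph{corners} $\Cor(A)$ are the $\nu$ with $A\in N\pi_\nu K$. Put $D(A)=\SN(A)-\Cor(A)$; then $D(A)\ge0$. A random element of $G$ is \emph{bi-invariant} if its law is preserved by left and right translations by $K$. For such $A_1,A_2,\dots$ put
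\[
\la(k)=\SN(A_1\cdots A_k),\qquad \nu(k)=\Cor(A_1\cdots A_k),\qquad D(k)=\la(k)-\nu(k).
\]

\item (Linear statistics) $V$ is the real span of the characters of $T$. For $u\in V$ put
\[
L=\ip{\la(k)}{u},\qquad a_i=\ip{\alpha_i^\vee}{u},\qquad |u|_p=\|(a_1,\dots,a_n)\|_{\ell^p}.
\]
The Wasserstein distance $d(X,Y)$ is the infimum of $\E|X-Y|$ over couplings. It equals the supremum of $\E\phi(X)-\E\phi(Y)$ over $1$-Lipschitz $\phi$.
\end{enumerate}

The letters $C,c,C_0,C_1,\dots$ denote positive \emph{absolute} constants, and $C,c$ may change from line to line. None of them depends on $G$, $F$, $k$, $u$ or the laws of the factors.

\begin{example}
For $G=\GL_{n+1}(F)$, the entries $\la_1(k)\ge\dots\ge\la_{n+1}(k)$ are the exponents in the Smith normal form of the product. Here $L=\sum_iu_i\la_i(k)$ and $a_i=u_i-u_{i+1}$. Singular numbers are regular when they are distinct.
\end{example}

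Our first theorem allows arbitrary bi-invariant laws. We measure how often the factors separate neighbouring singular numbers by
\[
\kappa=\kappa(k)=\min_{1\le i\le n}\ \sum_{j=1}^k\PP\big(\ip{\SN(A_j)}{\alpha_i}>0\big).
\]

\begin{thm}\label{thm:random}
Let $A_1,\dots,A_k\in G$ be independent and bi-invariant, and let $u\in V$. Suppose that the variables $Y_j=\ip{\Cor(A_j)}{u}$ have finite variance. Put $s^2=\sum_j\Var Y_j$ and
\[
\delta=d\Big(L-\E L,\ \sum_{j=1}^k(Y_j-\E Y_j)\Big).
\]
\begin{enumerate}
\item We always have $\delta\le Ct|u|_1$.
\item If $\kappa\ge C_0\log(2n)$, then $\delta\le Cs/\sqrt\kappa$.
\item (Central limit theorem) Let $G$, $F$, $k$, $u$ and the laws vary along a sequence on which $s>0$ and the $(Y_j-\E Y_j)/s$ satisfy Lindeberg's condition. Suppose that either $t|u|_1/s\to0$, or $\kappa\to\infty$ and $\kappa\ge C_0\log(2n)$. Then $(L-\E L)/s\Rightarrow\NN(0,1)$.
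\end{enumerate}
\end{thm}

For a fixed group and i.i.d.\ factors, part (1) and the Cram\'er--Wold device give the central limit theorem of \cite[Theorem 1.3]{Sh2}. If $\kappa$ is proportional to $k$, part (2) applies to every $u$ with the rank exponential in $k$. The order $\log n$ in its hypothesis cannot be lowered; see Remark \ref{rmk:kappa}. The example there relies on the randomness of the $\SN(A_j)$. Once these are prescribed, we need no further hypothesis for the normal approximation. This is our main result.

\begin{thm}\label{thm:main}
Let $A_1,\dots,A_k\in G$ be independent and bi-invariant, with arbitrary non-random singular numbers $\mu_1,\dots,\mu_k$. Let $u\in V$ and $\sigma^2=\Var L$.
\begin{enumerate}
\item (Normal approximation) We have
\begin{equation}\label{eq:main}
d\big(L,\ \NN(\E L,\sigma^2)\big)\le C\,|u|_\infty\big(1+\log_q(nk)\big).
\end{equation}
Hence $(L-\E L)/\sigma\Rightarrow\NN(0,1)$ along any sequence on which $|u|_\infty(1+\log_q(nk))/\sigma\to0$.
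\item (Variance) We have $\sigma^2\le Ckt|u|_2^2$. If $k\ge2$ and every $\mu_j$ is regular, then $\sigma^2\ge ckt|u|_2^2$.
\item (Sharpness) For every $F$ and every integer $r\ge1$ there is an example, with $G$ a product of general linear groups, $k=2$ and $u=\rho$, in which $\sigma$ and both sides of \eqref{eq:main} lie in $[cr,Cr]$.
\end{enumerate}
\end{thm}

\begin{example}
Let $k\ge2$ and let the $\mu_j$ be regular. For $u=\rho$ all the $a_i$ equal $1$, so
\[
d\Big(\frac{L-\E L}{\sigma},\ \NN(0,1)\Big)\le C\sqrt q\ \frac{1+\log_q(nk)}{\sqrt{nk}} .
\]
For fixed $q$, the statistic $\ip{\la(k)}{\rho}$ is therefore asymptotically Gaussian whenever $nk\to\infty$. In particular two factors suffice as $n\to\infty$. In $\GL_{n+1}(F)$ the same conclusion holds, as $n\to\infty$, for $\sum_if(\frac{i}{n+1})\la_i(k)$ with any fixed non-constant $f\in C^1[0,1]$.
\end{example}

For bounded $k$, Theorem \ref{thm:main} cannot be proved by discarding $D(k)$, whose fluctuations may be as large as those of the corners. Theorem \ref{thm:random} does rest on the smallness of $D(k)$. We prove the following statement about it along the whole trajectory, with no moment assumption.

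\begin{thm}\label{thm:freeze}
Let $A_1,A_2,\ldots\in G$ be independent and bi-invariant.
\begin{enumerate}
\item Almost surely $D(k)$ is constant for all large $k$. Moreover, $\PP(\sup_kD_i(k)\ge m)\le Ct^m$ for all $i$ and all integers $m\ge1$.
\item If $\kappa(k)\to\infty$, the final value of $D(k)$ has the law \eqref{eq:law} below. This law depends only on the root system and on $q$.
\item If $G$ is semisimple and $\sum_k\PP(\SN(A_k)\ne0)=\infty$, then $\ip{\la(k)}{\rho}\to\infty$ almost surely. Consequently, for each $\varepsilon>0$, almost surely $0\le\ip{D(k)}{\rho}\le\ip{\la(k)}{\rho}^\varepsilon$ for all large $k$.
\end{enumerate}
\end{thm}

Part (3) is the conjecture at the end of \cite{Sh2}, where the groups are semisimple. Part (1) replaces the power bound of \cite[Theorem 1.5]{Sh2} by a bounded one, and it transfers any strong law of large numbers from $\nu(k)$ to $\la(k)$. For $\GL_n$, almost sure boundedness of a similar difference was proved under additional hypotheses in \cite[Proposition 5.4]{VP1} and \cite[Theorem 3.4]{Sh1}.

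Much is known when the group is fixed. Cartwright--Woess \cite{CW} and Parkinson \cite{Par} proved central limit theorems for isotropic walks on affine buildings. Without bi-invariance, there are the central limit theorem of Benoist--Quint \cite{BQ}, the stable limits of P\'eneau \cite{Pen}, the Berry--Esseen bounds of \cite{CSXZ}, and results for non-identically distributed real matrices \cite{GKM,Haf}. For $p$-adic matrices of growing size, Van Peski \cite{VP2,VP3} and Huang--Nguyen--Van Peski \cite{HNV} obtain discrete limits in type $A$. The closest analogue of Theorem \ref{thm:main} that we know is due to Gorin--Sun \cite{GS}, who prove Gaussian fluctuations for products of large unitarily invariant complex matrices under assumptions on their spectra. We know of no earlier normal approximation for singular numbers that is uniform over all split reductive groups.

\subsection{Non-asymptotic results and locality}\label{sub:nonasym}

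The theorems above depend on the answers to two questions about a finite product.
\begin{enumerate}
\item[(Q1)] Can $D(A)$ be bounded without reference to $\SN(A)$?
\item[(Q2)] How strongly do its coordinates at distant nodes of the Dynkin diagram interact?
\end{enumerate}
From now on $U$ denotes a Haar distributed element of $K$, and $h(\alpha)=\ip{\alpha^\vee}{\rho}$ is the height of $\alpha^\vee$.

\begin{thm}[Universal majorant]\label{thm:majorant}
There is a function $\Xi=\Xi(U)$ such that $D(U\pi_\mu)\le\Xi$ for every dominant $\mu$. Equality holds almost surely on the event that $\Xi_i<\ip{\mu}{\alpha_i}$ for all $i$. Moreover,
\begin{equation}\label{eq:law}
\Xi\overset{d}{=}\sum_{\alpha\in\Pi^+}g_\alpha\alpha^\vee,\qquad \PP(g_\alpha\ge m)=\frac{1-t}{1-t^{h(\alpha)+1}}\,t^{h(\alpha)m}\quad(m\ge1),
\end{equation}
where the $g_\alpha$ are independent and take values in $\Z_{\ge0}$.
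\end{thm}

The law \eqref{eq:law} is a probabilistic form of the classical Gindikin--Karpelevich formula. We derive it from Macdonald's formula for spherical functions. The main new ingredient is the answer to (Q2). We number the simple roots so that each irreducible component occupies an interval of $[n]=\{1,\dots,n\}$, in Bourbaki's order.

\begin{thm}[Locality]\label{thm:local}
Let $A_1,\dots,A_k$ be as in Theorem \ref{thm:main}. There are independent random variables $\zeta_{x,j}$, for $x\in[n]$ and $j\in[k]$, and elements $b_j\in B$, with $b_j$ a function of $(\zeta_{x,j})_{x}$, such that the following holds for $X=b_1\cdots b_k$.
\begin{enumerate}
\item $b_jK\overset d=A_jK$ and $XK\overset d=A_1\cdots A_kK$, and
\begin{equation}\label{eq:split}
\SN(X)=\sum_j\mu_j-\sum_jD(b_j)+D(X).
\end{equation}
\item For an integer $r\ge1$, let $\FF_{i,r}$ be generated by all $\zeta_{x,j}$ with $|x-i|\le r$. Then
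\[
\big\|D_i(b_j)-\E[D_i(b_j)\mid\FF_{i,r}]\big\|_2\le Ct^{cr},\qquad
\big\|D_i(X)-\E[D_i(X)\mid\FF_{i,r}]\big\|_2\le Ckt^{cr}.
\]
\end{enumerate}
\end{thm}

In $\GL_{n+1}$ the idea is as follows. With high probability, $D_i(X)$ can be read from a small diagonal block of the triangular matrix $X$. That block is the product of the corresponding blocks of the factors.

\subsection{Plan of paper}
Section \ref{sec:prelim} collects facts on Levi subgroups, Hall--Littlewood polynomials and random Weyl group elements. Section \ref{sec:nonasym} proves the results of Section \ref{sub:nonasym} and a lower bound for variances. Section \ref{sec:asym} proves a normal approximation lemma and the results of Section \ref{sub:asym}, and ends with two questions.

\section{Preliminaries}\label{sec:prelim}

We identify $[n]$ with the nodes of the Dynkin diagram, which is a forest. With our numbering, adjacent nodes differ by at most $2$. Two sets of nodes are \emph{separated} if they are disjoint and no edge joins them. For the structure theory we refer to \cite{BT,Con}, and for Weyl groups to \cite{Hum}.

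\subsection{Levi subgroups and random setting}

For $A,A'\in G$ and $b\in B$ we have
\begin{equation}\label{eq:basic}
\Cor(A)\le\SN(A),\qquad \SN(AA')\le\SN(A)+\SN(A'),\qquad \Cor(bA)=\Cor(b)+\Cor(A).
\end{equation}
The inequalities are \cite[4.4.4]{BT}, and the identity follows from the definition.

For $I\subset[n]$, let $M_I$ be the standard Levi subgroup and $K_I=M_I(\oo)$. Let $N_I\subset N$ and $N_I^-\subset N^-$ be the unipotent radicals of the two corresponding parabolic subgroups. Let $p_I:B\to B\cap M_I$ be the projection, a homomorphism with kernel $N_I$. The relations \eqref{eq:basic} also hold in $M_I$, with the order defined by the coroots $\alpha_i^\vee$, $i\in I$.

Let $G_I$ and $H_I$ be the images of the $F$-points and the $\oo$-points of the simply connected cover of the derived group of $M_I$. Then $G_I$ is normal in $M_I$. The group $H_I$ is compact and normal in $K_I$, and $K_I=H_IT(\oo)$. Also $H_I=\prod_JH_J$, where $J$ runs over the connected components of $I$.

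If $J$ and $J'$ are separated, then $G_J$ and $G_{J'}$ commute. So for pairwise separated sets $J$ and elements $g_J,g_J'\in G_J$, replacing one factor at a time gives
\begin{equation}\label{eq:commute}
g_J\pi_\mu K=g'_J\pi_\mu K\ \text{ for all }J\quad\Longrightarrow\quad\Big(\prod_Jg_J\Big)\pi_\mu K=\Big(\prod_Jg'_J\Big)\pi_\mu K .
\end{equation}

If $A$ is bi-invariant, then $AK\overset d=U\pi_{\SN(A)}K$ with $U$ independent of $\SN(A)$. This applies to a product of independent bi-invariant factors. For such factors, the identity in \eqref{eq:basic} gives, as in \cite[(1.1)]{Sh2},
\begin{equation}\label{eq:walk}
(\nu(k))_{k\ge1}\overset d=\big(\Cor(A_1)+\dots+\Cor(A_k)\big)_{k\ge1}.
\end{equation}

\subsection{Hall--Littlewood polynomials}

Let $\ell$ be the length function on $W$. Macdonald's identity \cite[\S3.20]{Hum}, applied to the dual root system, reads
\begin{equation}\label{eq:poincare}
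W(t):=\sum_{w\in W}t^{\ell(w)}=\prod_{\alpha\in\Pi^+}\frac{1-t^{h(\alpha)+1}}{1-t^{h(\alpha)}}.
\end{equation}
We use Macdonald's formula for spherical functions (\cite{Mac}; see \cite[\S5]{HKP} for split reductive groups) in the form of \cite[Theorem 1.7]{Sh2}. For dominant $\mu$,
\begin{equation}\label{eq:mac}
\PP\big(\Cor(U\pi_\mu)=\nu\big)=\frac{t^{\ip{\mu-\nu}{\rho}}}{W(t)}\,[e^\nu]\sum_{w\in W}e^{w\mu}\prod_{\alpha\in\Pi^+}\frac{1-te^{-w\alpha^\vee}}{1-e^{-w\alpha^\vee}} .
\end{equation}
Here $[e^\nu]$ extracts a coefficient. The sum is a multiple of the Hall--Littlewood polynomial $P_\mu$.

The sum is $W$-invariant, so $t^{\ip{\nu}{\rho}}\PP(\Cor(A)=\nu)$ is $W$-invariant in $\nu$ for any bi-invariant $A$. Let $Z$ be one of the integer variables $\ip{\Cor(A)}{\alpha_i}$ and $\ip{\Cor(A)}{2\rho}$. Using the reflection $s_i$ or the longest element of $W$, respectively, we get $\PP(Z=-x)=t^x\PP(Z=x)$. Since $2t^{x/2}/(1+t^x)\le2\sqrt2/3$ for $x\ge1$, it follows that
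\begin{equation}\label{eq:drift}
\E\,t^{Z/2}\le1-c\,\PP(Z\ne0).
\end{equation}

\subsection{Weyl groups and the Mallows measure}

Let $w\in W$ have the \emph{Mallows law} $t^{\ell(w)}/W(t)$. Let $S\subset[n]$ be its support, the set of indices that occur in a reduced word. Then
\begin{equation}\label{eq:polymer}
\PP(S=I)=W(t)^{-1}\prod_Jz_J,\qquad z_J=\sum_{\operatorname{supp}w'=J}t^{\ell(w')},\qquad z_{\{i\}}=t,
\end{equation}
where $J$ runs over the components of $I$. Mallows permutations are known to have a regenerative structure; see Basu--Bhatnagar \cite{BB}. We need a version that is uniform in the type and in $t\le1/2$.

Let $W_x=\langle s_x,\dots,s_n\rangle$ and $W_{n+1}=1$. There is a unique factorization $w=w_1\cdots w_n$ in which $w_x$ is a minimal representative of a coset in $W_x/W_{x+1}$, and the lengths add. So the $w_x$ are independent, with laws proportional to $t^{\ell(w_x)}$, and $S$ is the union of their supports.

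The number of possible $w_x$ of a given length is at most $2$ in a classical component, and it is bounded in the exceptional components. Hence $\ell_x=\ell(w_x)$ satisfies
\begin{equation}\label{eq:ell}
\PP(\ell_x=0)\ge c,\qquad \PP(\ell_x\ge l)\le Ct^l.
\end{equation}
Put $\ell_x=0$ for integers $x\notin[n]$. If $w_x\ne1$, then all its reduced words end in $s_x$. Its support is therefore connected, has least element $x$, and lies in $[x,x+2\ell_x-2]$.

Say that $x$ \emph{covers} $y\in\Z$ if $x\le y<x+2\ell_x$. Call $y$ a \emph{cut} if no $x$ covers it. If $y$ is a cut, then $w_x$ is supported in $(-\infty,y-2]$ for $x\le y$, and in $[y+1,\infty)$ for $x>y$. So $y\notin S$, and no component of $S$ has nodes on both sides of $y$.

\begin{lemma}\label{lem:cut}
\begin{enumerate}
\item For every $y$, with probability at least $c$ all of $y-2,\dots,y+2$ are cuts.
\item The probability that $r$ given consecutive integers contain no cut is at most $t^{cr}$.
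\end{enumerate}
\end{lemma}

\begin{proof}
The event in (1) says that $2\ell_x\le(y-2-x)_+$ for all $x\le y+2$. By \eqref{eq:ell} and independence, its probability is at least $c^5\prod_{m\ge1}\max(c,1-C2^{-m/2})>0$.

For (2), let $\tau_y$ be the least $m\ge1$ such that $y-m+1$ covers $y$, with $\tau_y=\infty$ if $y$ is a cut. Then $\PP(\tau_y=m)\le Ct^{m/2}$ and $\PP(\tau_y<\infty)\le1-c$. For a small absolute $\theta>0$, H\"older's inequality gives
\[
\E[t^{-\theta\tau_y};\tau_y<\infty]\le\E[t^{-\tau_y/4};\tau_y<\infty]^{4\theta}(1-c)^{1-4\theta}\le C^{4\theta}(1-c)^{1-4\theta}\le1 .
\]
The event $\{\tau_y=m\}$ depends only on $\ell_{y-m+1},\dots,\ell_y$. It is thus independent of the set of cuts in $(-\infty,y-m]$. The bound $t^{\theta r}$ is trivial for $r\le0$. By induction on $r$, the probability that $(y-r,y]$ contains no cut is at most $\sum_m\PP(\tau_y=m)t^{\theta(r-m)}\le t^{\theta r}$.
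\end{proof}

\section{Proof of non-asymptotic results}\label{sec:nonasym}

\begin{proof}[Proof of Theorem \ref{thm:majorant}]
Let $\mu,\mu'$ be dominant, and write $U\pi_\mu=bU'$ with $b\in B$ and $U'\in K$. By \eqref{eq:basic},
\[
D(U\pi_{\mu+\mu'})=D(U\pi_\mu)+D(U'\pi_{\mu'})\ge D(U\pi_\mu).
\]
Let $\mu_0$ be the sum of the positive coroots. Define $\Xi$ as the coordinatewise increasing limit of $D(U\pi_{m\mu_0})$ as $m\to\infty$. Since $m\mu_0-\mu$ is dominant for large $m$, we have $D(U\pi_\mu)\le\Xi$.

Expand each product in \eqref{eq:mac} as a power series in the $e^{-\alpha_i^\vee}$. The term indexed by $w$ then contains only monomials $e^\nu$ with $\nu\le w\mu$. If $w$ has a reduced word that begins with $s_i$, then $\mu-w\mu\ge\ip{\mu}{\alpha_i}\alpha_i^\vee$. So for $\beta$ in the box
\[
\mathcal B_\mu=\{\beta:0\le\beta_i<\ip{\mu}{\alpha_i}\text{ for all }i\},
\]
only $w=1$ contributes to the coefficient of $e^{\mu-\beta}$. This gives
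\[
\PP(D(U\pi_\mu)=\beta)=[e^{-\beta}]\ \frac1{W(t)}\prod_{\alpha\in\Pi^+}\frac{1-t^{h(\alpha)+1}e^{-\alpha^\vee}}{1-t^{h(\alpha)}e^{-\alpha^\vee}},\qquad\beta\in\mathcal B_\mu .
\]
By \eqref{eq:poincare}, the right side is $\PP(\sum g_\alpha\alpha^\vee=\beta)$. Taking $\mu=m\mu_0$ and $m\to\infty$ shows that $\Xi$ is almost surely finite and has the law \eqref{eq:law}.

Finally, the event $\{\Xi\in\mathcal B_\mu\}$ is contained in $\{D(U\pi_\mu)\in\mathcal B_\mu\}$, and the two laws agree on $\mathcal B_\mu$. So the two events coincide almost surely, and the non-negative vector $\Xi-D(U\pi_\mu)$ has integral zero over them.
\end{proof}

\begin{lemma}\label{lem:moments}
For $i\in[n]$, integers $m\ge0$, $\Lambda\subset[n]$ and $u\in V$,
\[
\PP(\Xi_i\ge m)\le Ct^m,\qquad \E\,q^{\frac12\sum_{i\in\Lambda}\Xi_i}\le C^{|\Lambda|},\qquad \Var\ip{\Xi}{u}\le Ct|u|_2^2 .
\]
In particular $\E\,\Xi_i\le\E\,\Xi_i^2\le\E\,\Xi_i^4\le Ct$.
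\end{lemma}

\begin{proof}
A positive coroot of height $h$ that involves $\alpha_i^\vee$ is supported in $[i-2h+2,i+2h-2]$. The number of roots of a given height in a root system is at most its rank \cite[\S3.20]{Hum}. Hence there are at most $4h$ such coroots. Also $\PP(g_\alpha\ge m)\le t^{h(\alpha)m}$, so $\E q^{xg_\alpha}\le(1-t^{h(\alpha)-x})^{-1}$ for $x<h(\alpha)$. The second expectation in the statement is therefore at most $\prod_{h\ge1}(1-t^{h/2})^{-4h|\Lambda|}\le C^{|\Lambda|}$.

Let $\alpha\ne\alpha_i$ be positive and put $x=(\alpha^\vee)_i$. The coroot $s_i\alpha^\vee$ is positive, and the Cartan integers are at least $-3$. So $x\le3(h(\alpha)-x)$, that is, $h(\alpha)-x\ge h(\alpha)/4$. Write $\Xi_i=g_{\alpha_i}+\Xi_i'$ with independent terms. Then
\[
\PP(\Xi_i\ge m)\le t^m\,\E q^{\Xi_i'}\le t^m\prod_{h\ge1}(1-t^{h/4})^{-4h}\le Ct^m .
\]
Lastly, $\Var g_\alpha\le Ct^{h(\alpha)}$ and $\ip{\alpha^\vee}{u}^2\le h(\alpha)^2\sum_{i:(\alpha^\vee)_i>0}a_i^2$. Hence $\Var\ip{\Xi}{u}\le C|u|_2^2\sum_{h\ge1}h^3t^h\le Ct|u|_2^2$.
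\end{proof}

The Bruhat cell of a uniform invertible matrix over a finite field has a Mallows law; see for instance \cite{DS}. We lift this fact to a factorization of $U$.

\begin{prop}\label{prop:cluster}
There are independent random elements $h_J\in H_J$, indexed by the connected sets $J\subset[n]$, and an independent random set $S$ with the law \eqref{eq:polymer}, such that $U$ can be realized as
\begin{equation}\label{eq:cluster}
U=v\Big(\prod_Jh_J\Big)v^-,\qquad v\in N_S(\oo),\quad v^-\in B^-(\oo).
\end{equation}
The product is over the components of $S$. Each $h_{\{i\}}$ is the image of a matrix in $\SL_2(\oo)$ whose lower right entry $e_i$ lies in $\pi\oo$.
\end{prop}

\begin{proof}
Define $w(U)\in W$ by requiring that $U\bmod\pi$ lie in the cell $Bw(U)B^-$ over the residue field. The size of $BwB^-$ is proportional to $t^{\ell(w)}$, so $w(U)$ has the Mallows law. Let $S$ be its support.

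Fix $I\subset[n]$. The union of the cells with support in $I$ is $N_IM_IN_I^-$. The multiplication map $N_I\times M_I\times N_I^-\to G$ is an open immersion over the local ring $\oo$. Hence $S\subset I$ exactly when $U\in N_I(\oo)K_IN_I^-(\oo)$, and the three factors are then unique. Conditionally on this event, the middle factor $m$ is Haar distributed on $K_I$, by invariance under left translation by $K_I$. Also $w(U)=w(m)$.

A Haar element of $K_I$ can be realized as $m=(\prod_Jh_J)\tau$. Here $J$ runs over the components of $I$, and the $h_J\in H_J$ and $\tau\in T(\oo)$ are independent and Haar distributed. Since the $H_J$ commute, $w(m)=\prod_Jw(h_J)$. So $S=I$ exactly when each $w(h_J)$ has support $J$.

Given $S=I$, the $h_J$ are therefore independent, and each is a Haar element of $H_J$ conditioned on $w(h_J)$ having support $J$. This law depends only on $J$. For the remaining connected sets $J$, sample $h_J$ independently from the same laws. The whole family is then independent of $S$. The last assertion describes the non-open cell of $\SL_2$.
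\end{proof}

Let $\mu$ be dominant. The Iwasawa decomposition in $M_J$ gives
\begin{equation}\label{eq:bJ}
h_J\pi_\mu K=b_J\pi_\mu K,\qquad b_J=v_J\pi_{-\beta_J}\in G_J,
\end{equation}
where $v_J\in N\cap M_J$ and $\beta_J\ge0$ is supported in $J$. We choose $b_J$ as a function of the coset $h_J\pi_\mu K$, which takes finitely many values. Since $\pi_\mu^{-1}B^-(\oo)\pi_\mu\subset K$, equations \eqref{eq:cluster} and \eqref{eq:commute} give
\begin{equation}\label{eq:additive}
U\pi_\mu K=v\Big(\prod_Jb_J\Big)\pi_\mu K,\qquad D(U\pi_\mu)=\sum_J\beta_J,
\end{equation}
with $J$ running over the components of $S$.

\begin{proof}[Proof of Theorem \ref{thm:local}]
\emph{Step 1: construction.} For each $j$, take independent copies $w_{x,j}$ of the Mallows factors and $h_{J,j}$ of the elements in Proposition \ref{prop:cluster}. Take also independent Haar elements $y_{\alpha,j}\in\oo$ for $\alpha\in\Pi^+$. Let $\zeta_{x,j}$ consist of $w_{x,j}$, the $h_{J,j}$ with $\min J=x$, and the $y_{\alpha,j}$ for which $x$ is the least node in the support of $\alpha$.

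Let $S_j$ be the union of the supports of the $w_{x,j}$, and define $b_{J,j}$ by \eqref{eq:bJ} with $\mu=\mu_j$. Let $x_\alpha$ denote the root homomorphisms, and fix an order on $\Pi^+$. Put
\[
b_j=\prod_{\alpha\in\Pi^+}x_\alpha(y_{\alpha,j})\cdot\prod_{J\text{ component of }S_j}b_{J,j}\cdot\pi_{\mu_j}.
\]
The first product is Haar distributed on $N(\oo)$. Multiplying $U\pi_{\mu_j}K$ on the left by an independent Haar element of $N(\oo)$ preserves its law and absorbs the factor $v$ in \eqref{eq:additive}. Hence $b_jK\overset d=A_jK$.

This law is left $K$-invariant, so the law of $gb_jK$ depends only on $gK$. Induction gives $XK\overset d=A_1\cdots A_kK$. Since $\Cor(X)=\sum_j\Cor(b_j)$, we obtain \eqref{eq:split}.

By Theorem \ref{thm:majorant} and Lemma \ref{lem:moments}, $D_i(b_j)$ and $D_i(X)$ have second and fourth moments at most $Ct$. This proves (2) for $r<6$. From now on let $l=\lfloor r/3\rfloor\ge2$ and $I=[i-l,i+l]\cap[n]$.

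\emph{Step 2: reduction to $M_I$.} For $A\in G$ define
\[
D_i^I(A)=\max_{h\in K_I}\big(\Cor(hA)-\Cor(A)\big)_i .
\]
This is a function of $AK$, and $0\le D_i^I(A)\le D_i(A)$ by \eqref{eq:basic}.

Let $A=U\pi_\la$ with $\la$ dominant, and use \eqref{eq:cluster}. If $i\notin S$, then $D_i(A)=0$. Suppose instead that $i$ lies in a component $J\subset I$ of $S$. As $h_J$ normalizes $N_S$, multiplying $A$ on the left by $h_J^{-1}$ removes the factor $h_J$ and replaces $v$ by another element of $N_S$. Thus $\Cor(h_J^{-1}A)-\Cor(A)=\beta_J$. In both cases $D_i^I(A)=D_i(A)$.

One of these two cases occurs if both $[i-l,i)$ and $(i,i+l]$ contain a cut. Since $XK\overset d=U\pi_{\SN(X)}K$ with $U$ independent of $\SN(X)$, Lemma \ref{lem:cut} yields
\begin{equation}\label{eq:levi}
\PP\big(D_i(X)\ne D_i^I(X)\big)\le2t^{cl}.
\end{equation}

For $b\in B$ we have $D_i^I(b)=D_i^I(p_I(b))$, because $K_I$ normalizes $N_I$. This value is unchanged if $p_I(b)$ is multiplied by a central element of $M_I$, since both corners in the definition move by the same amount.

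\emph{Step 3: removal of distant variables.} Define $\tilde b_j$ in the same way as $b_j$, after setting $w_{x,j}=1$ and $y_{\alpha,j}=0$ in every $\zeta_{x,j}$ with $|x-i|>3l$. Each component of the modified support has its least node in $[i-3l,i+3l]$. So $\tilde b_j$ is $\FF_{i,r}$-measurable.

Let $\mathcal E_j$ be the event that $(w_{x,j})_x$ has a cut in $[i-3l,i-2l)$ and a cut in $(i+2l,i+3l]$. Its complement has probability at most $2t^{cl}$. On $\mathcal E_j$ both cuts survive the modification, and the components between them are unchanged. In particular $D_i(b_j)=D_i(\tilde b_j)$.

On the same event, any other component $J$, before or after the modification, is separated from $I$. For such $J$ we have $N\cap M_J\subset N_I$, so $p_I$ sends $b_{J,j}$ to its torus part, which is central in $M_I$. Hence $p_I(b_j)$ and $p_I(\tilde b_j)$ agree modulo the centre of $M_I$ on $\mathcal E_j$.

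Since $p_I$ is a homomorphism, Step 2 shows that $D_i^I(X)=D_i^I(\tilde b_1\cdots\tilde b_k)$ on $\bigcap_j\mathcal E_j$. By \eqref{eq:levi}, $D_i(X)$ therefore equals an $\FF_{i,r}$-measurable variable outside an event of probability $2(k+1)t^{cl}$.

\emph{Step 4: the $L^2$ bound.} Suppose that $Z$ equals an $\FF$-measurable variable outside an event of probability $\varepsilon$. Let $Z'$ be a conditionally independent copy of $Z$ given $\FF$. Then $\PP(Z\ne Z')\le2\varepsilon$, so
\[
\|Z-\E[Z\mid\FF]\|_2^2=\tfrac12\E(Z-Z')^2\le2\|Z\|_4^2\sqrt{2\varepsilon}.
\]
Applying this to $D_i(b_j)$ and $D_i(X)$ proves (2).
\end{proof}

The same factorization gives lower bounds for variances. For dominant $\mu$, put $E_\mu=\{i:\ip{\mu}{\alpha_i}>0\}$.

\begin{lemma}\label{lem:var}
Let $\la,\mu$ be dominant, and put $\nu=\Cor(U\pi_\mu)$ and $\la'=\SN(\pi_\la U\pi_\mu)$.
\begin{enumerate}
\item For every $i$, each of the events $\{\ip{\nu}{\alpha_i}=\ip{\mu}{\alpha_i}\}$ and $\{\ip{\la'}{\alpha_i}\ge\ip{\mu}{\alpha_i}\}$ has probability at least $c$.
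\item $\Var\ip{\nu}{u}\ge ct\sum_{i\in E_\mu}a_i^2$ and $\Var\ip{\la'}{u}\ge ct\sum_{i\in E_\la\cap E_\mu}a_i^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The Cartan decomposition in $M_J$ gives
\[
(\pi_\la h_J\pi_\la^{-1})\pi_{\la+\mu}K=h_J'\pi_{-\gamma_J}\pi_{\la+\mu}K .
\]
Here $h_J'\in H_J$, the vector $\gamma_J\ge0$ is a function of $h_J$ supported in $J$, and $\la+\mu-\gamma_J$ is dominant for $M_J$.

Put $\eta=\la+\mu-\sum_J\gamma_J$, the sum being over the components of $S$. As $\pi_\la N(\oo)\pi_\la^{-1}\subset K$, equations \eqref{eq:cluster} and \eqref{eq:commute} give $\pi_\la U\pi_\mu\in K\pi_\eta K$. For $i$ in a component $J$ we have $\ip{\eta}{\alpha_i}=\ip{\la+\mu-\gamma_J}{\alpha_i}\ge0$. For $i\notin S$ we have $\ip{\eta}{\alpha_i}\ge\ip{\la+\mu}{\alpha_i}$, since off-diagonal Cartan integers are non-positive. So $\eta$ is dominant and $\la'=\eta$.

Both events in (1) occur if $i-2,\dots,i+2$ lie outside $S$. Hence (1) follows from Lemma \ref{lem:cut}.

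For (2), a computation with $2\times2$ matrices gives
\[
\beta_{\{i\}}=\min\big(\ip{\mu}{\alpha_i},\val e_i\big)\alpha_i^\vee,\qquad
\gamma_{\{i\}}=\min\big(\ip{\la}{\alpha_i},\ip{\mu}{\alpha_i},\val e_i\big)\alpha_i^\vee .
\]
Let $E_0$ be $E_\mu$ in the first case and $E_\la\cap E_\mu$ in the second. Up to a constant, the variable in question is a sum over the components $J$ of functions of $h_J$. A component $\{i\}$ with $i\in E_0$ contributes at least $|a_i|$ in absolute value.

The diagram is bipartite, so some $E\subset E_0$ with no two adjacent nodes carries at least half of $\sum_{i\in E_0}a_i^2$. Let $E'$ be the set of $i\in E$ that have no neighbour in $S$. It is determined by $S\setminus E$. Condition on $S\setminus E'$ and on the $h_J$ of its components. By \eqref{eq:polymer}, the nodes of $E'$ then belong to $S$ independently, each with probability $t/(1+t)$. Their contributions are independent, and that of $i$ has variance at least $a_i^2t/(1+t)^2$. By Lemma \ref{lem:cut}, $\PP(i\in E')\ge c$ for $i\in E$. Averaging the conditional variance proves (2).
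\end{proof}

\section{Proof of asymptotic results}\label{sec:asym}

The terms in \eqref{eq:split} may cancel; for $k=1$ they cancel completely. We therefore need a normal approximation that assumes nothing about the size of the variance. The proof below combines Gordin's martingale decomposition with Stein's method for local dependence \cite{CS,CGS}.

\begin{lemma}\label{lem:stein}
Let $\omega_{m,j}$, for $m\in\Z$ and $j\in[k]$, be independent, and put $\omega_m=(\omega_{m,j})_j$. Let
\[
Z=\sum_m\Big(\eta_m+\sum_{j=1}^k\xi_{m,j}\Big)
\]
be a finite sum, where $\eta_m$ is a function of $(\omega_m,\omega_{m+1})$ and $\xi_{m,j}$ is a function of $(\omega_{m,j},\omega_{m+1,j})$. If all $|\eta_m|$ and $|\xi_{m,j}|$ are at most $R$, then $d(Z,\NN(\E Z,\Var Z))\le CR$.
\end{lemma}

\begin{proof}
\emph{Step 1: orthogonality.} Replace $\eta_m$ by
\[
\eta_m-\E[\eta_m\mid\omega_m]+\E[\eta_{m+1}\mid\omega_{m+1}]-\E\eta_{m+1},
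\]
and do the same for each $\xi_{m,j}$. This replaces $Z$ by $Z-\E Z$ and preserves the hypotheses, with $4R$ in place of $R$. After rescaling, all terms are bounded by $1$, and those with index $m$ have mean zero given $\omega_m$.

Put $Q_m=\sum_j\xi_{m,j}$, $Z_m=Q_m+\eta_m$ and $\sigma_m=\|Z_m\|_2$. The $Z_m$ are martingale differences, so $\sigma^2:=\E Z^2=\sum_m\sigma_m^2$. Also $\|Q_m\|_2\le\sigma_m+1$.

\emph{Step 2: terms of small variance.} We claim that
\begin{equation}\label{eq:third}
\E|Z_m|^3\le C\sigma_m^2\qquad\text{if }\sigma_m\le1 .
\end{equation}
Let $g(x)=(x-3)_+^3$. The derivative $g'$ is non-decreasing, and $\xi_{m,j}$ is centred and independent of $Q_m-\xi_{m,j}$. Hence
\begin{align*}
3\,\E g(Q_m)\le\E[Q_mg(Q_m)]&=\sum_j\E\big[\xi_{m,j}\big(g(Q_m)-g(Q_m-\xi_{m,j})\big)\big]\\
&\le\sum_j\E\xi_{m,j}^2\ \E g'(Q_m-\xi_{m,j}+1)\le4\,\E g'(Q_m+2).
\end{align*}
Now $g'(Q_m+2)=3(Q_m-1)_+^2\le3Z_m^2$, so $\E g(Q_m)\le4\sigma_m^2$. The same holds for $-Q_m$. The claim follows because $|Z_m|^3\le8Z_m^2+8g(|Q_m|)$.

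\emph{Step 3: the Stein estimate.} Let $f$ have a $1$-Lipschitz derivative, and put
\[
\Delta(X,Y)=\E[Xf(Y)]-\E[XY]\,\E f'(Y).
\]
Suppose that $\E X=0$, that $Y-\Sigma$ is independent of $X$, and that $Y-\Sigma'$ is independent of $(X,\Sigma)$. Then
\begin{equation}\label{eq:stein}
|\Delta(X,Y)|\le\E|X\Sigma^2|+\E|X\Sigma\Sigma'|+\E|X\Sigma|\,\E|\Sigma'| .
\end{equation}
Indeed, $\E[Xf(Y)]=\E[X(f(Y)-f(Y-\Sigma))]$ and $\E[XY]=\E[X\Sigma]$. The three errors come from replacing the first expression by $\E[X\Sigma f'(Y)]$, then by $\E[X\Sigma]\,\E f'(Y-\Sigma')$, and then by $\E[X\Sigma]\,\E f'(Y)$.

Fix $m$. Put $\Sigma_l=\sum_{|m'-m|\le l}Z_{m'}$ and $v_m=\E\Sigma_3^2$, so that $\sum_mv_m=7\sigma^2$. We show that
\begin{equation}\label{eq:goal}
|\Delta(Z_m,Z)|\le Cv_m .
\end{equation}
If $v_m\le1$, this follows from \eqref{eq:stein} with $(\Sigma,\Sigma')=(\Sigma_1,\Sigma_2)$, H\"older's inequality and \eqref{eq:third}.

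Suppose $v_m>1$. Then $\E Q_{m'}^2\le4v_m$ for $|m'-m|\le3$. Since $|\eta_m|\le1$, the same choice in \eqref{eq:stein} gives $|\Delta(\eta_m,Z)|\le3v_m$. It remains to bound $\Delta(Q_m,Z)$.

Put $\eta=\sum_{|m'-m|\le2}\eta_{m'}$ and $Z'=Z-\eta$, and note that $|\eta|\le5$. Apply \eqref{eq:stein} to $(\xi_{m,j},Z')$ with
\[
\Sigma=\sum_{|m'-m|\le1}\xi_{m',j},\qquad\Sigma'=\sum_{|m'-m|\le2}\xi_{m',j}.
\]
The independence conditions hold because the nearby $\eta_{m'}$ have been removed. As $\Sigma$ and $\Sigma'$ are bounded, we get $|\Delta(\xi_{m,j},Z')|\le C\sum_{|m'-m|\le1}\E\xi_{m',j}^2$. Summing over $j$ gives $|\Delta(Q_m,Z')|\le Cv_m$.

We have $|\E[Q_mZ']|=|\E[Q_m(\Sigma_1-\eta)]|\le Cv_m$ and $|\E f'(Z')-\E f'(Z)|\le5$. Therefore
\[
\E[Q_mf(Z')]=\E[Q_mZ']\,\E f'(Z)+O(v_m).
\]
Next, $Z-\Sigma_3$ is independent of $(Q_m,\eta)$, so
\begin{align*}
\E[Q_m(f(Z)-f(Z'))]&=\E[Q_m\eta f'(Z)]+O(\|Q_m\|_2)\\
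&=\E[Q_m\eta]\,\E f'(Z)+O\big(\|Q_m\|_2(1+\|\Sigma_3\|_2)\big).
\end{align*}
The last error is $O(v_m)$, and all implied constants are absolute. Adding the two displays proves \eqref{eq:goal}.

\emph{Step 4: conclusion.} Summing \eqref{eq:goal} over $m$ gives $|\E[Zf(Z)]-\sigma^2\E f'(Z)|\le C\sigma^2$. We may assume $\sigma>0$. For $1$-Lipschitz $\phi$, the equation
\[
\sigma^2f'(x)-xf(x)=\phi(x)-\E\phi(\NN(0,\sigma^2))
\]
has a solution whose derivative is $2\sigma^{-2}$-Lipschitz \cite[Lemma 2.4]{CGS}. Hence $d(Z,\NN(0,\sigma^2))\le C$.
\end{proof}

\begin{lemma}\label{lem:saturate}
Let $A_1,\dots,A_k$ be independent and bi-invariant. Realize $A_1\cdots A_kK$ as $U\pi_{\la(k)}K$ with $U$ independent of $\la(k)$. Then $0\le D(k)\le\Xi(U)$, and $\PP(D(k)\ne\Xi(U))\le Cne^{-c\kappa}$.
\end{lemma}

\begin{proof}
The inequalities come from Theorem \ref{thm:majorant}. By that theorem and Lemma \ref{lem:moments}, the probability is at most
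\[
\sum_i\PP\big(\Xi_i\ge\ip{\la(k)}{\alpha_i}\big)\le C\sum_i\E\,t^{\ip{\la(k)}{\alpha_i}/2}.
\]
Apply Lemma \ref{lem:var}(1) conditionally on $\la(k)$, and then \eqref{eq:walk} and \eqref{eq:drift}. This gives
\[
\E\,t^{\ip{\la(k)}{\alpha_i}/2}\le C\,\E\,t^{\ip{\nu(k)}{\alpha_i}/2}\le C\exp\Big(-c\sum_j\PP\big(\ip{\Cor(A_j)}{\alpha_i}\ne0\big)\Big).
\]
By Lemma \ref{lem:var}(1) again, the last sum is at least $c\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:freeze}]
Condition on $A_1,\dots,A_k$, and write $A_1\cdots A_k=U_1\pi_{\la(k)}U_2=bU_3$ with $U_1,U_2,U_3\in K$ and $b\in B$. By \eqref{eq:basic},
\[
\la(k+1)\ge\la(k)+\Cor(U_2A_{k+1}),\qquad\nu(k+1)=\nu(k)+\Cor(U_3A_{k+1}).
\]
Hence $D(k+1)-D(k)\ge D(U_3A_{k+1})-D(U_2A_{k+1})$. The two terms on the right have the same conditional law, which is integrable by Theorem \ref{thm:majorant}. So each $D_i(k)$ is a non-negative submartingale.

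Its mean is at most $\E\,\Xi_i$, so it converges almost surely. Being integer valued, it is eventually constant. Doob's inequality for the submartingale $(D_i(k)-m+1)_+$ gives
\[
\PP\big(\sup_kD_i(k)\ge m\big)\le\E(\Xi_i-m+1)_+\le Ct^m .
\]
This proves (1). Part (2) follows from (1) and Lemma \ref{lem:saturate}.

For (3), semisimplicity gives $\ip{\mu}{\rho}>0$ for dominant $\mu\ne0$. Since $\PP(\Xi=0)=1/W(t)$, we have
\[
\PP\big(\ip{\Cor(A_j)}{\rho}\ne0\big)\ge\PP(\SN(A_j)\ne0)/W(t).
\]
By \eqref{eq:walk} and \eqref{eq:drift}, $t^{\ip{\nu(k)}{\rho}}$ is a positive supermartingale whose mean tends to $0$. It therefore tends to $0$ almost surely, and $\ip{\la(k)}{\rho}\ge\ip{\nu(k)}{\rho}\to\infty$. The last assertion now follows from (1).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:random}]
We have $L=\ip{\nu(k)}{u}+\ip{D(k)}{u}$. By \eqref{eq:walk}, $\delta\le2\,\E|\ip{D(k)}{u}-z|$ for every $z\in\R$. Taking $z=0$ gives $\delta\le2\sum_i|a_i|\,\E\,\Xi_i\le Ct|u|_1$, which is (1).

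For (2), take $z=\E\ip{\Xi}{u}$. Lemmas \ref{lem:moments} and \ref{lem:saturate} and the bound $|u|_1\le\sqrt n\,|u|_2$ give
\[
\delta\le2\sqrt{\Var\ip{\Xi}{u}}+2\sum_i|a_i|\,\|\Xi_i\|_2\,\PP(D(k)\ne\Xi)^{1/2}\le C\sqrt t\,|u|_2\,(1+ne^{-c\kappa}).
\]
If $C_0$ is large, this is at most $C\sqrt t\,|u|_2$. On the other hand, conditioning on $\SN(A_j)$ and applying Lemma \ref{lem:var}(2) gives
\[
s^2\ge ct\sum_ia_i^2\sum_j\PP\big(\ip{\SN(A_j)}{\alpha_i}>0\big)\ge ct\kappa|u|_2^2 .
\]
This proves (2). Under either hypothesis of (3) we have $\delta/s\to0$, so (3) follows from the Lindeberg--Feller theorem.
\end{proof}

\begin{rmk}\label{rmk:kappa}
Let $G=\GL_2(F)^n$, and let $u=(t,-1)$ in each copy of $\GL_2$. Let $\SN(A_j)$ be $0$ with probability $1/2$, and otherwise $(1,0)$ in every copy. Then $\kappa=k/2$, $\E Y_j=0$ and $s^2=knt/2$. The submartingale property gives $\E L=\E\ip{D(k)}{u}\ge\E\ip{D(1)}{u}=nt/2$, while $\PP(L=0)\ge2^{-k}$. Hence $\delta\ge\E|L-\E L|-s\ge2^{-k-1}nt-s$. For fixed $q$ and $k\le\frac13\log_2n$, we get $\delta/s\to\infty$ as $n\to\infty$.
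\end{rmk}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For (1) and (2), we use the realization in Theorem \ref{thm:local}. Up to an additive constant, $L$ has the law of
\[
L'=\sum_ia_iD_i(X)-\sum_j\sum_ia_iD_i(b_j).
\]

(1) If $|u|_\infty=0$, then $L$ is constant, so we may assume $|u|_\infty=1$. Put $r=\lceil C_1(1+\log_q(nk))\rceil$ and $R=C_2r$, and let $\chi(x)=\max(-R,\min(x,R))$. For $m\in\Z$ let
\[
\Lambda_m=(2rm,2rm+2r]\cap[n],\qquad\omega_{m,j}=\big(\zeta_{x,j}:2rm-r<x\le2rm+r\big).
\]
Define
\[
\eta_m=\chi\Big(\sum_{i\in\Lambda_m}a_i\,\E[D_i(X)\mid\FF_{i,r}]\Big),\qquad
\xi_{m,j}=-\chi\Big(\sum_{i\in\Lambda_m}a_i\,\E[D_i(b_j)\mid\FF_{i,r}]\Big).
\]
Since $b_j$ depends only on $(\zeta_{x,j})_x$, so does $\E[D_i(b_j)\mid\FF_{i,r}]$. Thus the sum $Z$ of all these variables satisfies the hypotheses of Lemma \ref{lem:stein}.

Choose $C_2$ large. By Lemma \ref{lem:moments} and $t\le1/2$, for $x\ge0$ we have
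\[
\PP\Big(\sum_{i\in\Lambda_m}\Xi_i\ge R+x\Big)\le C^{2r}t^{(R+x)/2}\le t^{2r+x/2}.
\]
Each of $D(X)$ and $D(b_j)$ is stochastically dominated by $\Xi$. So applying $\chi$ to $\sum_{i\in\Lambda_m}a_iD_i(X)$, or to $\sum_{i\in\Lambda_m}a_iD_i(b_j)$, changes it by at most $Ct^r$ in $L^2$. Since $\chi$ is $1$-Lipschitz, Theorem \ref{thm:local}(2) gives
\[
\|L'-Z\|_2\le Cnk\,t^{cr}\le C,
\]
provided $C_1$ is large. The means of $L'$ and $Z$ differ by at most this amount, and so do their standard deviations. Therefore
\[
d\big(L,\NN(\E L,\sigma^2)\big)\le d\big(Z,\NN(\E Z,\Var Z)\big)+3\|L'-Z\|_2\le Cr .
\]

(2) We always have $|\Cov(D_i(X),D_{i'}(X))|\le Ct$. If $|i-i'|>2r$, then $\FF_{i,r}$ and $\FF_{i',r}$ are independent. So Theorem \ref{thm:local}(2) also bounds this covariance by $Ckt^{c|i-i'|}$ when $|i-i'|\ge3$. Use the first bound for $|i-i'|\le3+c^{-1}(1+\log_qk)$ and the second otherwise. The sum over $i'$ is then at most $Ct\log(2k)$, and hence
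\begin{equation}\label{eq:varD}
\Var\ip{D(X)}{u}\le Ct\log(2k)\,|u|_2^2 .
\end{equation}

Let $s^2=\sum_j\Var\ip{D(b_j)}{u}$. By \eqref{eq:varD},
\[
|\sigma-s|\le C\sqrt{t\log(2k)}\,|u|_2 .
\]
The case $k=1$ of \eqref{eq:varD} gives $s^2\le Ckt|u|_2^2$, and the upper bound follows.

If all $\mu_j$ are regular, Lemma \ref{lem:var}(2) gives $s^2\ge ckt|u|_2^2$. This proves the lower bound for $k\ge k_0$, where $k_0$ is absolute. For $2\le k<k_0$, condition on $\la(k-1)$. Then $\la(k)$ has the law of $\SN(\pi_{\la(k-1)}U\pi_{\mu_k})$, so Lemma \ref{lem:var}(2) gives
\[
\sigma^2\ge ct\sum_ia_i^2\,\PP\big(\ip{\la(k-1)}{\alpha_i}>0\big).
\]
Each of these probabilities is at least $c$, by Lemma \ref{lem:var}(1) applied to the previous step, with $\la(0)=0$. This proves (2).

(3) Let $m=1+q+\dots+q^r$ and $G=\GL_{r+1}(F)^m$, so that $n=rm$. In each copy of $\GL_{r+1}$ take $\mu_1=(1,0,\dots,0)$ and $\mu_2=(0,\dots,0,-1)$.

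In one copy, $A_1^{-1}\oo^{r+1}$ and $A_2\oo^{r+1}$ are independent and uniform among the $m$ lattices that contain $\oo^{r+1}$ with index $q$. The singular numbers of $A_1A_2$ are $0$ if these two lattices coincide, and $(1,0,\dots,0,-1)$ otherwise. The copies are independent. So for $u=\rho$, the variable $L/r$ is binomial with parameters $m$ and $1-1/m$, and
\[
\sigma^2=r^2(1-1/m)\in[2r^2/3,\ r^2].
\]
The $1$-Lipschitz function $\operatorname{dist}(\cdot,r\Z)$ vanishes at $L$, and it has mean at least $cr$ under $\NN(\E L,\sigma^2)$. Hence the left side of \eqref{eq:main} is at least $cr$. Since $|\rho|_\infty=1$ and $n\le2rq^r$, the right side is at most $Cr$.
\end{proof}

We close with two questions that the proofs leave open.
\begin{enumerate}
\item The example in Theorem \ref{thm:main}(3) shows that $\log_qn$ is needed in \eqref{eq:main}, but it says nothing about $\log_qk$. That term comes from summing errors over the $k$ factors. Can $\log_q(nk)$ be replaced by $\log_qn$?
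\item Is the Kolmogorov distance between $(L-\E L)/\sigma$ and $\NN(0,1)$ also at most $C|u|_\infty(1+\log_q(nk))/\sigma$?
\end{enumerate}

\end{document}
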